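# Cross-Orthogonal Subsampling for Crossed Random Effects: A Square-Root Threshold for Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when subdata can reach the information bound of an orthogonal array under $k$ crossed random effects. The factors have $R_1\ge\dots\ge R_k$ levels, and the $N$ observations may occupy the table in any way. For subdata of size $n$, the critical full data size is
$$N^*=n\prod_{i=1}^k\max(1,R_i/n)^{1/2}.$$
Fix $k$ and the number of covariates, and let $n$ and $N/R_1$ diverge. Suppose the covariate vectors are independent and symmetrically distributed on a cube, with mass bounded below near its corners. If $N/N^*\to\infty$ and the variance ratios are bounded, a linear-time algorithm selects asymptotically $D$- and $A$-optimal subdata for the slopes, for every observation pattern. If $N/N^*$ and $n$ exceed suitable powers of $\log N$, subdata exist that are asymptotically optimal for all variance ratios at once. Two converses hold for almost all patterns. If $N/N^*\to0$, no subdata retain any information in the limit of large variance ratios. If $N/N^*$ is polynomially small, no subdata reach the bound at any fixed positive variance ratios.

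## 1 Introduction

Large datasets are often classified in several ways at once. A purchase has a customer, a product and a store, and a test score has a student, an item and a rater. Such data call for crossed random effects. Usually only a tiny, irregular part of the table is observed. The covariance matrix is then not block diagonal, and fitting the model is expensive (Gao and Owen, 2020; Ghosh, Hastie and Owen, 2022).

Subsampling reduces both the cost of fitting and the number of responses that must be measured. For independent errors its theory is well developed. Wang, Yang and Stufken (2019) select extreme points, and Wang et al. (2021) select points resembling an orthogonal array (OA). Allen-Zhu et al. (2021) and Yang et al. (2026) give nearly optimal algorithms. For dependent errors, Pázman, Hainy and Müller (2022) give a convex upper bound on the information of a design. Chiang, Li and Sasaki (2021) study inference after random subsampling under multiway clustering.

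The closest work is the group-orthogonal subsampling (GOSS) of Zhu, Wang and Sun (2024), which treats one random factor. They show that equal-sized OAs within the groups are $D$- and $A$-optimal for all values of the variance components. The slopes are then estimated as precisely as if there were no random effect. Their limit theorem fixes the number of groups and assumes that the selected points approach OAs. They list sparse and incomplete data as an open direction.

With crossed factors, orthogonality must hold within the levels of every factor simultaneously. A point selected to balance a customer unbalances a product and a store, and the points needed to repair these may not have been observed. It is therefore unclear whether good subdata exist at all. We know of no earlier result that decides this.

In this paper, we locate the threshold for their existence and develop a method, cross-orthogonal subsampling (COSS), that works down to it. For fixed $k$ and a fixed number $p$ of covariates, the results are as follows.

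1. Under the covariate conditions in the abstract, with $n,N/R_1\to\infty$ and bounded variance ratios, COSS attains the OA bound whenever $N/N^*\to\infty$. It takes $O(N)$ expected time and needs no assumption on the pattern (Theorems 3 and 4).
2. At the price of logarithmic factors, one subdata set attains the bound uniformly in the variance components. This existence result does not need symmetric covariates (Theorem 1).
3. For almost all patterns the threshold is necessary. It is sharp up to logarithmic factors for uniform optimality, and in its exponent for fixed positive variance ratios (Theorem 2).
4. For standard normal covariates, under growth conditions, the best information per point that can be guaranteed over all patterns and variance components is $(2+o(1))\log(N/N^*)/p$, in units of the error precision (Theorem 5).

With two factors, the threshold is no restriction beyond $N\gg\max(n,R_1)$. With three or more, a sparse table can have a *minimum useful subdata size*. For three factors with $R$ levels each and $N=R^{5/4}$, that size is $R^{1/2+o(1)}$.

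Our proofs draw on work on the hypergraph Moore bound. This bound was conjectured by Feige (2008) and proved up to logarithms by Guruswami, Kothari and Manohar (2022) and Hsieh, Kothari and Mohanty (2023). Bandeira et al. (2026) and Schmidhuber and Hastings (2026) proved it in full. It supplies a small set of cells in which every level occurs an even number of times.

Such a set can be statistically useless. The cells $111,122,212,221$ use every level twice, but no nonzero contrast among them is free of the factor effects. We need cancellation over the reals, with coefficients $\pm1$ that agree with the observed covariates. We also need unequal $R_i$ and a fast algorithm. Our main device is a reversible chain that changes the signs of the observations together with a small set of marked levels. Random covariates give the signs their stationary distribution, so a single pass through the data suffices.

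Section 2 sets up the model. Section 3 gives the existence and impossibility results. Section 4 presents COSS and its asymptotic properties, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 The framework

Let $k\ge2$ and $N\ge R_1\ge\dots\ge R_k$. Observation $j\in\{1,\dots,N\}$ has level $c_{ji}\in\{1,\dots,R_i\}$ of factor $i$. We call the array $(c_{ji})$ the *pattern*. Cells may be empty or repeated. The model is
$$y_j=\beta_0+x_j^T\beta+\sum_{i=1}^k a_{i,c_{ji}}+e_j,\qquad x_j\in\mathbb R^p.\tag{1}$$
The effects of factor $i$ have mean zero and variance $\sigma_i^2>0$. The errors are i.i.d. with mean zero and variance $\sigma_E^2>0$. All effects and errors are mutually independent and independent of the covariates. Write $\kappa_i=\sigma_i^2/\sigma_E^2$ and $\kappa=\sum_i\kappa_i$.

A subdata set $S$ consists of $n\le N$ observations chosen without using the responses. Let $X$, $Y$ and $Z_i$ be its covariate matrix, its response vector and its incidence matrix for factor $i$. Let $M(S)$ be the generalized least squares (GLS) information matrix for $\beta$, multiplied by $\sigma_E^2/n$. When $M(S)$ is nonsingular, the GLS estimator $\hat\beta$ thus has covariance $\sigma_E^2M(S)^{-1}/n$. The Woodbury formula gives
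$$n\,u^TM(S)u=\min_{b_0,b_1,\dots,b_k}\Big\{\Big\|Xu-b_0\mathbf 1-\sum_iZ_ib_i\Big\|^2+\sum_i\frac{\|b_i\|^2}{\kappa_i}\Big\}.\tag{2}$$

As all $\kappa_i\to\infty$, the matrix $M(S)$ decreases to
$$M_\infty(S)=X^T(I-P)X/n,$$
where $P$ projects onto the column space of $(Z_1,\dots,Z_k)$. Thus $M_\infty(S)$ is the information that $S$ guarantees for all variance components. It is also the information when the effects are treated as fixed.

The relevant size of the table is measured by
$$T(s)=\prod_{i=1}^k\max(1,R_i/s),\qquad N^*(s)=s\sqrt{T(s)},\qquad \Lambda=\frac{N}{N^*(n)}.$$
Note that
$$T(n)\le T(\ell)\le(n/\ell)^k\,T(n)\qquad\text{for }1\le\ell\le n.\tag{3}$$
Throughout, $C_k\ge1$ denotes a constant depending only on $k$, which may differ between statements.

The covariate distribution may vary from one observation to another. We use two conditions.

**(C)** The $x_j$ are independent. There are vectors $v_1,\dots,v_H$ with $\sum_hv_hv_h^T=HI_p$, and numbers $\delta\ge0$ and $q>0$, with the following property. The $2H$ closed balls of radius $\delta$ centered at the points $\pm v_h$ are disjoint, and every $x_j$ falls in each ball with probability at least $q$.

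**(S)** For all $j$ and $h$, the vector $x_j$ is equally likely to fall in the ball at $v_h$ and in the ball at $-v_h$.

For covariates in $[-1,1]^p$, take the $v_h$ to be the rows of $p$ columns of a Hadamard matrix of order $H=2^{\lceil\log_2p\rceil}$. Since $p>H/2$, no two of these rows are equal or opposite, so the balls are disjoint for $\delta<1$. Uniform two-level covariates satisfy (C) with $\delta=0$ and $q=2^{-p}$. Densities bounded below on the cube satisfy (C) for every $\delta\in(0,1)$, with $q$ a constant multiple of $\delta^p$.

## 3 Optimality of OAs for crossed random effects

We first identify the target.

**Lemma 1.** *(i) If all $x_j\in[-1,1]^p$, then every subdata set satisfies $\operatorname{tr}M(S)\le p$. Hence $|M(S)|\le1$ and $\operatorname{tr}M(S)^{-1}\ge p$. Moreover, $M(S)=I_p$ if and only if $X$ is a two-level OA and $Z_i^TX=0$ for all $i$.*

*(ii) For any covariates, any $n\times p$ matrix $W$ with $W^T\mathbf 1=0$, and any $u$,*
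$$n\,u^TM(S)u\ge2u^TW^TXu-\|Wu\|^2-\sum_i\kappa_i\|Z_i^TWu\|^2.\tag{4}$$

For covariates in the cube, we call $I_p$ the *OA bound*. Subdata with $M(S)\to I_p$ are asymptotically $D$- and $A$-optimal for the slopes.

To construct such subdata we need contrasts that cancel the effects. A *trade* is a nonempty set of observations with signs $\pm1$ whose sum is zero within every level of every factor.

**Lemma 2.** *For every pattern and every integer $\ell\ge1$, any set of at least $R_1+C_kN^*(\ell)$ observations contains a trade of size at most $C_k\ell\log\{2T(\ell)\}$.*

Lemma 2 is a signed Moore bound for factors of unequal sizes. It does not control which signs occur, whereas the signs we need are dictated by the covariates. Matching them costs only a factor of order $1/q$ in the data size.

**Theorem 1.** *Fix any pattern and assume (C). Let $\ell\ge1$ be an integer with*
$$qN\ge2\{R_1+n+C_kN^*(\ell)\}.$$
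*With probability at least $1-\exp(-qN/8)$, there is a subdata set of size $n$ with*
$$M_\infty(S)\succeq\Big(1-2\delta-\frac{C_kH\ell\log\{2T(\ell)\}}{n}\Big)I_p.$$

For example, let $n\ge(\log N)^2$ and take $\ell=\lceil n/(\log N)^2\rceil$. By (3), the hypothesis holds for large $N$ if $qN\ge6R_1$ and $q\Lambda\ge6C_k(\log N)^{k-2}$. For fixed $k$ and $H$, the conclusion is
$$M(S)\succeq\{1-2\delta-O(1/\log N)\}I_p$$
simultaneously for all variance components.

**Remark 1.** Adding an arbitrary vector to the covariates of all observations in one level does not change $M_\infty(S)$. Theorem 1 therefore also covers covariates with arbitrary additive shifts by the levels of all $k$ factors.

For the converse, a *random pattern* has all $c_{ji}$ independent and uniform on their ranges.

**Theorem 2.** *Fix $k$. With probability tending to one, a random pattern has the following properties, simultaneously for all values of the covariates and variance components.*

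*(i) If $\Lambda\to0$, then $M_\infty(S)=0$ for every subdata set of size $n$.*

*(ii) Suppose $T(n)\to\infty$ and $\Lambda\le T(n)^{-\eta}$ for a fixed $\eta\in(0,1/2)$. Put $\kappa_0=\min_i\kappa_i$. For covariates in $[-1,1]^p$, every subdata set of size $n$ and every integer $r\ge1$ satisfy*
$$\frac{\operatorname{tr}M(S)}p\le\min\Big\{1-\frac{\eta\kappa_0}{1+\kappa_0},\ \ (1-\eta)^r+T(n)^{-\eta/4}+\frac{k^{2r}}{\kappa_0}\Big\}.$$

The left side dominates the $D$- and $A$-efficiencies relative to the OA bound. By the first term, these efficiencies stay away from one for every fixed $\kappa_0>0$. By the second, they tend to zero if $\kappa_0\to\infty$, however slowly.

## 4 Cross-orthogonal subsampling

Theorem 1 does not provide an efficient algorithm. When the variance ratios are bounded, however, (4) shows that a few unbalanced levels do no harm. COSS marks $\ell$ levels of each factor other than the first. It selects a pair of observations only if the imbalance they create can be recorded by moving marks. However many pairs are selected, only the initial and final positions of the marks are unbalanced.

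**Blocks.** Fix an integer $\ell\ge1$ and put
$$t_i=\max(2k,R_i/\ell),\qquad t_K=\prod_{i\in K}t_i,\qquad\tau=(t_1\cdots t_k)^{1/2}.$$
Then $\tau\le(2k)^{k/2}\sqrt{T(\ell)}$.

Split $F=\{2,\dots,k\}$ into $F_+$ and $F_-$ by adding each factor in turn to the side with the smaller product of the $t_i$. The two products differ by a factor of at most $t_1$. Hence $t_{F_+}\le\tau$ and $t_{F_-}\le\tau$.

For $K\subseteq F$, let
$$g_K=\tau/(t_1t_K),\qquad D_K=1+\lceil g_K\rceil.$$
Given a set of observations, process the subsets $K\subseteq F$ in order of decreasing cardinality. At stage $K$, group the remaining observations by their levels of the factors in $\{1\}\cup K$. From each group, remove as many disjoint sets of size $D_K$ as possible, in index order. These sets are the *blocks of type $K$*. This step adapts the decomposition of Guruswami et al. (2022) and Hsieh et al. (2023) to unequal $R_i$.

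An ordered pair of distinct members of a block of type $K$ is *separated* if their levels differ in every factor of $F\setminus K$.

**Moves.** Add unused levels so that factor $i$ has $\ell t_i$ levels. A *state* is a list $A=(A_i)_{i\in F}$, where $A_i$ is a set of $\ell$ marked levels of factor $i$. States play the role of the vertices of the Kikuchi graph of Wein, El Alaoui and Moore (2019).

Give each observation a sign $\xi_j=\pm1$. In a block $B$ of type $K$, the *move* $(j,j')$ is available if $\xi_j=1$, $\xi_{j'}=-1$, and
$$\begin{aligned}&c_{ji}\in A_i,\quad c_{j'i}\notin A_i&&\text{for } i\in F_+\setminus K,\\ &c_{ji}\notin A_i,\quad c_{j'i}\in A_i&&\text{for } i\in F_-\setminus K.\end{aligned}\tag{5}$$
The move reverses both signs. For each $i\in F\setminus K$, it also transfers the mark from one of $c_{ji},c_{j'i}$ to the other. Afterwards the move $(j',j)$ is available and undoes it.

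Write $\omega=((\xi_j)_{j\in B},A)$, and let $d(\omega)$ be the number of available moves in $B$. A *step* in $B$ is a Metropolis update. If $d(\omega)=0$, it does nothing. Otherwise it proposes a uniformly chosen available move $\omega\to\omega'$ and accepts it with probability $\min\{1,d(\omega)/d(\omega')\}$.

> **Algorithm 1 (COSS).**
>
> *Input:* the pattern, the covariates, $v_1,\dots,v_H$, $\delta$, $\ell$, and the size $n=2Hm$ with $m$ an integer.
>
> For $h=1,\dots,H$:
>
> 1. Collect the observations within distance $\delta$ of $v_h$ or $-v_h$, and give them the signs $+1$ and $-1$, respectively. Form their blocks $B_1,\dots,B_G$.
> 2. Draw an index $g$ with probability proportional to $|B_g|$. Draw a uniform separated pair in $B_g$. Draw $A$ uniformly among the states satisfying (5) for this pair.
> 3. Make one step in each of $B_{g+1},\dots,B_G$ in turn, carrying $A$ along. When a move $(j,j')$ is accepted, put $j$ and $j'$ in $S$, and give them the rows $v_h^T$ and $-v_h^T$ of a matrix $W$. Stop after $m$ accepted moves. Report failure if there are no blocks or if they run out first.
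>
> *Output:* the subdata $S$ and the estimator $\tilde\beta=(W^TX)^{-1}W^TY$.

**Theorem 3.** *Fix any pattern and assume (C) and (S). Let $1\le\ell\le n$ and $qN\ge4R_1$. Algorithm 1 fails with probability at most*
$$C_k\Big(\frac{Hn\sqrt{T(\ell)}}{qN}\Big)^{1/2}.$$
*Whenever it does not fail,*
$$M(S)\succeq\Big(1-2\delta-\frac{2\kappa H^2\ell}{n}\Big)I_p.$$
*For fixed $k$, the selection takes $O(NHp)$ expected operations.*

**Remark 2.** If the ball probabilities are known, (S) can be dropped. Retain an observation found in a ball with probability $q$ divided by its probability of falling in that ball. The retained signs are fair, and the proof applies unchanged.

The next theorem shows that COSS works as soon as $q\Lambda$ diverges, with no logarithmic loss.

**Theorem 4.** *Fix $k$, $p$, $H$ and the error distribution, and take any sequence of patterns. Assume (C) and (S). Suppose that $\kappa$ is bounded, $qN\ge4R_1$, $n\to\infty$, $\delta\to0$ and $q\Lambda\to\infty$. Run Algorithm 1 with $\ell=\lceil n(q\Lambda)^{-1/k}\rceil$. Then it succeeds with probability tending to one, $M(S)\to I_p$ in probability, and*
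$$\sqrt n(\tilde\beta-\beta)\xrightarrow{d}N(0,\sigma_E^2I_p),\qquad\sqrt n(\tilde\beta-\hat\beta)\xrightarrow{P}0.$$

Suppose the covariates are symmetric on the cube, and each fixed neighborhood of a corner has probability bounded below uniformly in $j$ and $N$. If $N/R_1\to\infty$ and $\Lambda\to\infty$, the conditions on $q$ and $\delta$ are met by letting $\delta$ decrease slowly enough. COSS is then asymptotically $D$- and $A$-optimal by Lemma 1. Neither the selection nor $\tilde\beta$ uses the variance components or inverts an $n\times n$ covariance matrix.

## 5 Examples

**Two factors.** Here $N^*(n)\le\max(n,R_1)$. Under the covariate and variance conditions just described, COSS attains the OA bound on every pattern when $n\to\infty$ and $N\gg\max(n,R_1)$.

Balancing one factor alone does not achieve this. Take a random pattern with $n=o(R_2)$, covariates in the cube that are independent of the pattern, and any rule that ignores factor 2. GOSS applied to factor 1 is such a rule. The expected number of selected points sharing their level of factor 2 with another is at most $n^2/R_2=o(n)$. By (2), $\operatorname{tr}M(S)/p\le1/(1+\kappa_2)+o_P(1)$.

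**Three or more factors.** Let $R_i=R$, $N=R^\alpha$ and $n=R^\nu$, with $1<\alpha<k/2$ and $0<\nu<1$. The critical exponent is
$$\nu^*=\frac{k-2\alpha}{k-2}.$$
For $\nu>\nu^*$, under the same conditions, COSS attains the OA bound on every pattern. For $\nu<\nu^*$, both parts of Theorem 2 apply.

**Normal covariates.** With unbounded covariates, more data allow more extreme points to be selected. In this case $\Lambda$ determines the size of the gain.

**Theorem 5.** *Fix $k$, $p$ and $\varepsilon\in(0,1)$. Let the $x_j$ be i.i.d. $N(0,I_p)$, independent of the pattern. Suppose that $N\to\infty$, $(\log N)^2\le n\le R_2$, $R_1\le N^*(n)$ and $\log\Lambda/\log\log N\to\infty$.*

*(i) For every sequence of patterns, with probability tending to one, some subdata set of size $n$ has*
$$M_\infty(S)\succeq(1-\varepsilon)\frac{2\log\Lambda}{p}I_p.$$

*(ii) For a random pattern, with probability tending to one, every subdata set of size $n$ has*
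$$\frac{\operatorname{tr}M_\infty(S)}p\le(1+\varepsilon)\frac{2\log\Lambda}{p}.$$

## 6 Concluding remarks

Orthogonal subsampling extends from one grouping factor to arbitrarily incomplete crossed classifications. In the worst case, its cost is to replace the number $N/n$ of candidates per selected point by $N/\{n\sqrt{T(n)}\}$.

Several limitations remain. First, $q$ is exponentially small in $p$ for typical covariates, so the results concern few covariates. Second, the fast algorithm needs symmetric or known ball probabilities, and its guarantee deteriorates as $\kappa$ grows. Theorem 1 removes both restrictions, but only as an existence result. Third, at fixed variance ratios we do not settle the window in which $\Lambda$ is bounded but at least $T(n)^{-o(1)}$. Finally, our constants are large, and we have not studied finite-sample performance numerically.

## Appendix: Technical proofs

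Below, $Z_i$ is the incidence matrix of whichever set of observations is under discussion.

**Proof of Lemma 1.** (i) Taking all $b$'s zero in (2) shows that every diagonal entry of $M(S)$ is at most one. The arithmetic, geometric and harmonic mean inequalities give the other two bounds.

If $M(S)=I_p$, all entries of $X$ are $\pm1$, and zero is a minimizer in (2) for each coordinate vector $u$. The gradient there vanishes, so $Z_i^TX=0$ and $\mathbf 1^TX=0$. These equations imply $M(S)=X^TX/n$. The columns of $X$ are therefore balanced and orthogonal, which makes $X$ an OA. The same identity gives the converse.

(ii) For the residual $z$ in (2), use $\|z\|^2\ge2z^TWu-\|Wu\|^2$. The term in $b_0$ vanishes, and
$$\|b_i\|^2/\kappa_i-2b_i^TZ_i^TWu\ge-\kappa_i\|Z_i^TWu\|^2.\qquad\square$$

The proofs of Lemma 2 and Theorem 3 rest on three facts about blocks and moves.

**Lemma A1.** *At most $R_1+\ell\tau$ observations are left outside the blocks. Let $B$ be a block of type $K$ and size $D$, and let $L\subseteq F\setminus K$. Each member of $B$ agrees in all factors of $L$ with at most $(D-1)/t_L$ other members. At least $D^2/4$ ordered pairs in $B$ are separated.*

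**Proof.** After the last stage, each level of factor 1 has at most $\lceil\tau/t_1\rceil$ observations left. Since $R_1\le\ell t_1$, the first claim follows.

The second claim is trivial for $L=\emptyset$. Otherwise, members of $B$ that agree on $L$ were left over from one group at the earlier stage $K\cup L$. There are at most $\lceil g_{K\cup L}\rceil$ of them, and
$$\lceil g_{K\cup L}\rceil-1<g_K/t_L\le(D-1)/t_L.$$

Apply this to singletons $L$ and use $t_i\ge2k$. At least $D(D-1)/2\ge D^2/4$ ordered pairs are separated. $\square$

Define $\chi_i(A)=\pm\mathbf 1_{A_i}$ for $i\in F_\pm$, and $\chi_1(A)=0$.

**Lemma A2.** *Every move preserves $\tfrac12Z_i^T\xi-\chi_i(A)$ for $i=1,\dots,k$.*

**Proof.** For $i\in\{1\}\cup K$, neither term changes. For the other factors, both terms decrease by one at level $c_{ji}$ and increase by one at level $c_{j'i}$. $\square$

Let $\Omega_B$ be the set of all pairs $\omega=((\xi_j)_{j\in B},A)$, and let $E_B$ denote the uniform average over it. A step makes the move $\omega\to\omega'$ with probability
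$$\rho(\omega,\omega')=1/\max\{d(\omega),d(\omega')\}.$$
This is symmetric, so a step preserves the uniform distribution on $\Omega_B$. Let $\pi_B$ be the probability that a step from a uniform $\omega$ accepts a move. Since every move can be reversed, sums over all moves $\omega\to\omega'$ in $B$ satisfy
$$\sum1=|\Omega_B|E_Bd,\qquad\sum\rho=|\Omega_B|\pi_B,\qquad\sum\rho^{-1}\le2|\Omega_B|E_Bd^2.\tag{6}$$

**Lemma A3.** *With $\gamma_k=2^{-k-12}$, every block satisfies*
$$\pi_B\ge\frac{(E_Bd)^2}{2E_Bd^2}\ge\frac{\gamma_k|B|}{\tau}.$$

**Proof.** The first inequality follows from (6) by Cauchy–Schwarz. Schmidhuber and Hastings (2026) use a related weighting.

Let $B$ have type $K$ and size $D$, and put $\mu_\pm=D/t_{F_\pm\setminus K}$. Every separated pair is an available move with the same probability, namely
$$\frac14\prod_{i\in F\setminus K}\frac1{t_i}\cdot\frac{\ell t_i-\ell}{\ell t_i-1}\ \ge\ \frac{1}{4t_{F\setminus K}}\Big(1-\frac1{2k}\Big)^{k-1}\ \ge\ \frac1{8t_{F\setminus K}}.$$
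Lemma A1 therefore gives $E_Bd\ge\mu_+\mu_-/32$.

Let $d_\pm$ count the members of $B$ whose levels are marked in all factors of $F_\pm\setminus K$. Then $d\le d_+d_-$, and $d_+$ and $d_-$ are independent.

Consider two distinct members whose set of agreeing factors within $F_+\setminus K$ is exactly $L$. Both are counted by $d_+$ with probability at most $t_L/t_{F_+\setminus K}^2$. By Lemma A1, there are at most $D^2/t_L$ such ordered pairs. Summing over $L$ and adding the diagonal terms gives
$$E_Bd_+^2\le2^{|F_+|}\mu_+(1+\mu_+).$$
The same argument applies to $d_-$. Consequently,
$$\frac{(E_Bd)^2}{2E_Bd^2}\ge\frac{2^{-k-10}}{(1+1/\mu_+)(1+1/\mu_-)}.$$

The denominator on the right equals
$$1+\frac{t_{F_+\setminus K}}D+\frac{t_{F_-\setminus K}}D+\frac{t_{F\setminus K}}{D^2}.$$
Each term is at most $\tau/D$. For the first, $D\le2+\tau/4\le\tau$, because $t_1\ge4$ and $\tau\ge4$. For the next two, $t_{F_\pm}\le\tau$. For the last, $t_{F\setminus K}=\tau g_K\le\tau D$. $\square$

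**Proof of Lemma 2.** We apply the ball growth and dimension count of Bandeira et al. (2026) to a graph of signs and states, working over the reals.

Form the blocks of the given set. By Lemmas A1 and A3, a large enough $C_k$ ensures $\sum_B\pi_B\ge16k\ell$.

Regard the moves of $B$ as undirected edges on $\Omega_B$ with weights $\rho$. Their total weight is $\pi_B|\Omega_B|/2$, and the weight at each vertex is at most one. The vertices of a maximal matching meet every edge. Such a matching therefore has at least $\pi_B|\Omega_B|/4$ edges.

Let $\Omega$ consist of all pairs $(\xi,A)$, where $\xi$ assigns signs to all observations in blocks. Extend each block's matching to $\Omega$ by holding the signs outside that block fixed in every possible way. The union of these matchings is a simple graph with at least $4k\ell|\Omega|$ edges. Deleting vertices of degree less than $4k\ell$ one at a time leaves a nonempty subgraph of minimum degree at least $4k\ell$. In this subgraph, let $V_r$ be the ball of radius $r$ about a fixed vertex.

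Suppose there is no trade of size at most $4r$. If $(\xi,A)$ and $(\xi',A)$ both lie in $V_r$, Lemma A2 gives $Z_i^T(\xi-\xi')=0$ for all $i$. The vector $(\xi-\xi')/2$ has entries in $\{0,\pm1\}$, of which at most $4r$ are nonzero. It must therefore vanish. Thus a vertex of $V_r$ is determined by its state.

On $V_r$, the indicator of the vertex with state $A^0$ is
$$\prod_{i\in F}\prod_{c\in A_i^0}\mathbf 1\{c\in A_i\}.$$
By Lemma A2, each factor is an affine function of $\xi$ on $V_r$. The real functions on $V_r$ therefore have a basis of $|V_r|$ monomials in $\xi$, each of degree at most $k\ell$.

Let $m_B$ be the number of edges inside $V_r$ that come from block $B$. They form a matching, so the functions constant on each of them form a subspace of codimension $m_B$. This subspace contains every monomial with no variable from $B$. Hence at least $m_B$ basis monomials involve $B$. A basis monomial involves at most $k\ell$ blocks, so $\sum_Bm_B\le k\ell|V_r|$.

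Every edge meeting $V_{r-1}$ lies inside $V_r$, so also $\sum_Bm_B\ge2k\ell|V_{r-1}|$. Thus $|V_r|\ge2|V_{r-1}|$. The same holds at all smaller radii, and hence
$$2^r\le|V_r|\le\prod_{i\in F}\binom{\ell t_i}{\ell}\le\prod_{i\in F}(3t_i)^\ell\le\{(6k)^kT(\ell)\}^{\ell}.$$
This fails for some $r\le C_k\ell\log\{2T(\ell)\}$, which proves the lemma. $\square$

The next lemma is a form of the comparison argument of McDiarmid (1980).

**Lemma A4.** *Let $x_1,\dots,x_N$ be independent. Consider a finite family of requirements. Each specifies a set $U$ of observations and asks that $x_j\in E_j$ for all $j\in U$. The sets $E_j$ may depend on the requirement, and they satisfy $P(x_j\in E_j)\ge q$. Let $J$ contain each observation independently with probability $q$. Then*
$$P(\text{some requirement holds})\ge P(U\subseteq J\text{ for some requirement}).$$

**Proof.** Take $J$ independent of the covariates. For one index $j$ at a time, replace the condition $j\in J$ by $x_j\in E_j$ in every requirement involving $j$.

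Condition on all variables with other indices. Suppose a requirement not involving $j$ holds, or every requirement already fails at an index other than $j$. Then the replacement changes nothing. In the remaining case, the conditional probability of success is $q$ before the replacement and at least $q$ after it. $\square$

**Proof of Theorem 1.** Put $N_0=R_1+C_kN^*(\ell)$ and $Q=C_k\ell\log\{2T(\ell)\}$, as in Lemma 2. If $HQ\ge n$, there is nothing to prove.

Otherwise, any set of at least $N_0+n$ observations contains disjoint trades $U_1,\dots,U_H$ with
$$n/H-Q<|U_h|\le n/H.$$
To build $U_h$, keep adding trades from Lemma 2 among the unused observations while $|U_h|\le n/H-Q$. At most $n$ observations are ever used, so the lemma always applies.

For each such system of trades, require that every $j\in U_h$, with sign $\xi_j$, satisfy $\|x_j-\xi_jv_h\|\le\delta$. By Lemma A4 and the Chernoff bound, some requirement holds with probability at least
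$$P\{\operatorname{Bin}(N,q)\ge N_0+n\}\ge1-\exp(-qN/8).$$

Take such a system, and complete $\bigcup_hU_h$ arbitrarily to a set $S$ of size $n$. Let $W$ have row $\xi_jv_h^T$ for $j\in U_h$, and zero rows elsewhere. Then $Z_i^TW=0$ for all $i$, so $W^T\mathbf 1=0$. Also
$$(n-HQ)I_p\preceq W^TW\preceq nI_p.$$
For a unit vector $u$, Cauchy–Schwarz over $\bigcup_hU_h$ gives
$$2u^TW^TXu-\|Wu\|^2=\|Wu\|^2+2(Wu)^T(X-W)u\ge n-HQ-2\delta n.$$
Apply (4) and let all $\kappa_i\to\infty$. $\square$

**Proof of Theorem 2.** We use a first moment count of the kind used for random hypergraphs by Feige (2008). A member of a set has a *private level* if no other member of the set has that level.

Fix a set of size $s$ and a number $\theta\in[0,1)$. Suppose at most $\theta s$ members have a private level. Then, in every factor, at least $(1-\theta)s/2$ members repeat the level of an earlier member. Given the earlier levels, a repeat in factor $i$ has probability at most $\min(1,s/R_i)$.

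There are at most $2^s$ choices for the positions of the repeats in each factor, and $\binom Ns\le(3N/s)^s$. The expected number of such sets is therefore at most
$$\Big(\frac{3\cdot2^kN}{s\,T(s)^{(1-\theta)/2}}\Big)^s.\tag{7}$$

(i) If $n\ge R_2$, then $N^*(n)\le\max(n,R_1)\le N$. Hence $\Lambda\to0$ forces $n<R_2$ eventually. For $s\le R_2$,
$$N^*(s)=\sqrt{R_1R_2}\,\prod_{i\ge3}\max(1,R_i/s)^{1/2}$$
is nonincreasing in $s$. With $\theta=0$ and $s\le n$, the bound (7) is thus at most $(3\cdot2^k\Lambda)^s$. The sum over $s\ge1$ tends to zero.

So, with probability tending to one, every nonempty set of size at most $n$ has a member with a private level. The support of a linear relation among the rows of $(Z_1,\dots,Z_k)$ has no such member. The rows belonging to any $S$ are therefore independent. This gives $P=I$ and $M_\infty(S)=0$.

(ii) Take $\theta=\eta$ and $s_0=nT(n)^{-\eta/4}$. For $s_0\le s\le n$, the bound (7) is at most $\{3\cdot2^kT(n)^{-\eta/4}\}^s$. Thus, with probability tending to one, in every set of such a size more than a fraction $\eta$ of the members have a private level.

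Fix $S$ and a coordinate vector $u$, and write $z=Xu$, so that $|z_j|\le1$. We bound (2) by two choices of the $b$'s. All entries not mentioned are zero.

For the first bound, choose one private level for each member $j$ that has one. Set its entry to $\kappa_0z_j/(1+\kappa_0)$. Such a member contributes at most $1/(1+\kappa_0)$ to (2), including the penalty. Every other member contributes at most one.

For the second bound, carry out $r$ rounds of removal. Each round removes all members with a private level in the current set, and assigns one such level to each of them. At most $(1-\eta)^rn+s_0$ members remain. An assigned level belongs to no other member removed in the same or a later round, and to no remaining member.

Going through the rounds backwards, set each assigned entry so that its member has residual zero. By induction, all entries have absolute value at most $k^r$. Each remaining member contributes at most one to (2), and the total penalty is at most $nk^{2r}/\kappa_0$. Averaging over the coordinate vectors $u$ completes the proof. $\square$

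**Proof of Theorem 3.** *Information.* Suppose the algorithm does not fail. Let $w_h\in\{0,\pm1\}^n$ hold the original signs of the observations selected in round $h$. Then $W=\sum_hw_hv_h^T$. Each block is used at most once, so
$$W^T\mathbf 1=0,\qquad W^TW=nI_p,\qquad\|X-W\|\le\delta\sqrt n,\tag{8}$$
where the last norm is the operator norm.

By Lemma A2, $Z_i^Tw_h$ is the difference between the initial and final values of $\chi_i(A)$ in round $h$. Hence $\|Z_i^Tw_h\|^2\le2\ell$. For a unit vector $u$,
$$\|Z_i^TWu\|^2\le\sum_h(v_h^Tu)^2\sum_h\|Z_i^Tw_h\|^2\le2H^2\ell.\tag{9}$$
Substituting (8) and (9) into (4) gives the bound on $M(S)$.

*Failure probability.* We may assume $qN\ge4\ell\tau$ and $qN\ge Hn\sqrt{T(\ell)}$. Otherwise the claimed bound is at least one for large $C_k$.

Fix $h$. Except with probability $\exp(-qN/4)$, at least $qN$ observations are collected. Condition on a collected set of at least this size. The blocks are now fixed, and by (S) the signs are independent and fair. By Lemma A1, the total size $D_+=\sum_g|B_g|$ is at least $qN/2$.

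Let $\phi(g,A')$ be the probability that steps in $B_{g+1},\dots,B_G$, started from state $A'$, accept fewer than $m$ moves. This probability is over the signs of those blocks and the random choices in the steps. Write $\sum^{(g)}$ for a sum over all moves $\omega\to\omega'$ in $B_g$, with $A'$ the state in $\omega'$.

For comparison, consider a pass through all $G$ blocks that starts from a uniform state and does not stop early. Steps preserve the uniform distribution. So, before each block, the state is uniform and independent of the signs in that block and all later ones. In any realization, at most $m$ accepted moves are followed by fewer than $m$ further accepted moves. Taking expectations gives
$$\sum_g\frac1{|\Omega_{B_g}|}\sum\nolimits^{(g)}\rho(\omega,\omega')\,\phi(g,A')\le m.\tag{10}$$

Now return to Algorithm 1. Every separated pair is an available move at equally many elements of $\Omega_{B_g}$. Given $g$, the state drawn in line 2 is therefore distributed as the state at the start of a uniformly chosen move in $B_g$. By reversal, it is also distributed as the state at the end of such a move. The failure probability in round $h$ is thus
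$$f=\sum_g\frac{|B_g|}{D_+}\cdot\frac{\sum^{(g)}\phi(g,A')}{|\Omega_{B_g}|\,E_{B_g}d}.$$
Apply Cauchy–Schwarz, then $\phi^2\le\phi$, (10), (6) and Lemma A3:
$$f^2\le m\sum_g\frac{|B_g|^2}{D_+^2}\cdot\frac{\sum^{(g)}\rho^{-1}}{|\Omega_{B_g}|(E_{B_g}d)^2}\le m\sum_g\frac{|B_g|^2}{D_+^2}\cdot\frac{\tau}{\gamma_k|B_g|}=\frac{m\tau}{\gamma_kD_+}.$$

Since $m=n/(2H)$, a union bound over $h$ gives total failure probability at most
$$H\exp(-qN/4)+\Big(\frac{Hn\tau}{\gamma_kqN}\Big)^{1/2}.$$
The first term is at most $4H/(qN)$. Both terms are therefore of the claimed order.

*Time.* Assigning observations to balls takes $O(NHp)$ operations. For each $h$, forming the blocks takes $2^{k-1}$ radix sorts, each of cost $O(kN)$. By Lemma A1, rejection sampling finds a separated pair in at most four expected trials. The initial state takes $O(k^2N)$ operations, since $\ell t_i\le2kN$.

The conditions for a move constrain $j$ and $j'$ separately. The available moves in $B$ are therefore the product of two lists, and a step takes $O(k|B|)$ operations. $\square$

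**Proof of Theorem 4.** We have $\ell/n\to0$, and (3) gives $\sqrt{T(\ell)}\le(q\Lambda)^{1/2}\sqrt{T(n)}$. By Theorem 3, the failure probability is $O\{(q\Lambda)^{-1/4}\}$.

Condition on the covariates and a successful run. Theorem 3, together with
$$M(S)\preceq X^TX/n\preceq(1+\delta)^2I_p,$$
shows that $M(S)\to I_p$. Next,
$$\sqrt n(\tilde\beta-\beta)=\Big(\frac{W^TX}n\Big)^{-1}\Big(\frac{W^Te}{\sqrt n}+\sum_i\frac{W^TZ_ia_i}{\sqrt n}\Big).$$
By (8), $\|W^TX/n-I_p\|\le\delta$. By (9), the sum over $i$ has covariance at most $(2\sigma_E^2\kappa H^2\ell/n)I_p$, which tends to zero. The rows of $W$ have squared norm at most $H$, and $W^TW=nI_p$. The Lindeberg theorem therefore gives $W^Te/\sqrt n\to N(0,\sigma_E^2I_p)$. These limits hold along every sequence of successful runs, and hence unconditionally.

The same bounds give $n\operatorname{Var}(\tilde\beta)\to\sigma_E^2I_p$ conditionally. Since $\tilde\beta$ is linear and unbiased and $\hat\beta$ is the best such estimator,
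$$n\operatorname{Var}(\tilde\beta-\hat\beta)=n\operatorname{Var}(\tilde\beta)-\sigma_E^2M(S)^{-1}\to0.\qquad\square$$

**Proof of Theorem 5.** (i) Put $\lambda^2=(2-\varepsilon)(\log\Lambda)/p$. Let $H=p$, and let the $v_h$ be $\sqrt p$ times the coordinate vectors. For large $N$, the vectors $x_j/\lambda$ satisfy (C) with $\delta=1/\lambda$ and
$$q=c\exp\{-(\lambda\sqrt p+1)^2/2\}=\Lambda^{-1+\varepsilon/2-o(1)},$$
where $c>0$ depends only on $p$.

Take $\ell=\lceil n/(\log N)^2\rceil$. By (3) and the hypotheses,
$$R_1+n+C_kN^*(\ell)\le\Lambda^{o(1)}N^*(n)=o(qN).$$
Also $\ell\log\{2T(\ell)\}/n=O(1/\log N)$. Theorem 1, applied to the scaled covariates, gives $M_\infty(S)\succeq\{1-o(1)\}\lambda^2I_p$ for the original ones.

(ii) From $S$, repeatedly remove members with a private level, and let $S'$ be what remains. Any vector orthogonal to all columns of all $Z_i$ vanishes outside $S'$. Hence
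$$n\operatorname{tr}M_\infty(S)\le\sum_{j\in S'}\|x_j\|^2.$$

Put $\zeta=(1+\varepsilon/2)/(1+\varepsilon)$. For a fixed set of size $s$, the chi-squared moment generating function gives
$$P\Big\{\sum_j\|x_j\|^2\ge2(1+\varepsilon)s\log\Lambda\Big\}\le\big\{(1-\zeta)^{-p/2}\Lambda^{-1-\varepsilon/2}\big\}^s.$$
Since $n\le R_2$, the bound (7) shows as before that the expected number of sets of size $s\le n$ with no private level is at most $(3\cdot2^k\Lambda)^s$.

The pattern and covariates are independent, so these two bounds may be multiplied. The sum of the products over $s\ge1$ tends to zero. With probability tending to one, every possible $S'$ therefore satisfies $\sum_{j\in S'}\|x_j\|^2\le2(1+\varepsilon)n\log\Lambda$. $\square$

## References

Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*. arXiv:1711.05174.

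Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026). The hypergraph Moore bound. arXiv:2607.14068.

Chiang, H. D., Li, J. and Sasaki, Y. (2021). Algorithmic subsampling under multiway clustering. arXiv:2103.00557.

Feige, U. (2008). Small linear dependencies for binary vectors of low weight. In *Building Bridges: Between Mathematics and Computer Science*. Springer.

Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. *Statistica Sinica*. arXiv:1610.08088.

Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. *Annals of Statistics*, 50.

Guruswami, V., Kothari, P. K. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *Proceedings of STOC*.

Hsieh, J.-T., Kothari, P. K. and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *Proceedings of SODA*. arXiv:2207.10850.

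McDiarmid, C. (1980). Clutter percolation and random graphs. *Mathematical Programming Study*, 13.

Pázman, A., Hainy, M. and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. *Electronic Journal of Statistics*, 16, 5659–5691.

Schmidhuber, A. and Hastings, M. B. (2026). A spectral proof of the hypergraph Moore bound. arXiv:2607.26028.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114.

Wang, L., Elmstedt, J., Wong, W. K. and Xu, H. (2021). Orthogonal subsampling for big data linear regression. *Annals of Applied Statistics*, 15.

Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *Proceedings of FOCS*.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

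Zhu, J., Wang, L. and Sun, F. (2024). Group-orthogonal subsampling for hierarchical data based on linear mixed models. *Journal of Computational and Graphical Statistics*. arXiv:2310.10052.
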